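# Deciding What to Track: Value-Equivalent Trajectories and the Minimax Regret of Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that faces changing losses in an unknown environment must learn the losses and the dynamics from the same trajectories. Even when the dynamics are a mixture of $d$ known kernels, existing regret bounds under bandit feedback pay for learning them with a power of the number of states. Whether this is necessary has been posed as an open problem. We resolve it. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the minimax regret is

$$\sqrt{HSAK}+H\sqrt{\min\{dH,SA\}\,K},$$

up to logarithmic factors and an additive term polynomial in $d$ and $H$ alone. If the losses have $m$ features per layer, $SA$ in the first term becomes $\min\{mH,SA\}$, which is again tight. The proof adapts the idea of learning a lossy, value-equivalent compression of the environment. Our compression is a single random trajectory of the comparator policy. It preserves the comparator's expected value under every loss function and carries only $\log(SA)$ nats per layer. The result is statistical, and the learner is not computationally efficient.

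## 1 Introduction

Function approximation promises that the cost of learning a model will depend on its number of parameters rather than on the size of the environment. Linear mixture Markov Decision Processes (MDPs) [2, 25] keep this promise for stationary rewards. They also keep it for adversarial losses that are revealed in full after each episode [10].

Less is known under bandit feedback, where the agent sees only the losses along its own trajectory. A regret of $\sqrt{HSAK}$ is then the price of learning the losses, even with known dynamics [26]. The question is how much $d$ unknown transition parameters per layer add to it. Zhao et al. [24] proved an additional cost of $dS^2\sqrt K$. Li, Zhao and Zhou [13] reduced it to $d\sqrt{HS^3K}$ and left the dependence on $S$ as an open problem. Recent tabular algorithms [14, 23] attain $H\sqrt{SAK}$, but they gain nothing from the mixture structure.

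**Example 1 (A Large Network with Few Conditions).** A packet crosses $H$ stages of a network with $S$ routers. At each stage, the links behave as an unknown blend of $d$ known operating conditions. An adversary resets the tolls before each packet, and the sender sees only the tolls it pays.

As this network grows, the tolls become harder to learn, but the links are still described by $dH$ numbers. We show that their cost indeed stops growing, apart from logarithms.

| | Leading regret, up to logarithms | Additive term |
|---|---|---|
| Zhao et al. [24] | $\sqrt{HSAK}+dS^2\sqrt K$ | |
| Li, Zhao and Zhou [13] | $\sqrt{HSAK}+d\sqrt{HS^3K}$ | |
| Li and Tsuchiya [14], Zhang [23] | $H\sqrt{SAK}$ | polynomial in $S,A,H$ |
| **Upper bound, Corollary 1** | $\sqrt{HSAK}+H\sqrt{\min\{dH,SA\}K}$ | $d^3H^8$ |
| **Lower bound, Theorem 4** | $\sqrt{HSAK}+H\sqrt{\min\{dH,SA\}K}$ | |

Our starting point is a proposal of Arumugam and Van Roy [1]. An agent should target a randomized compression of its environment that preserves the relevant values, and pay only for the information in that compression. They study stationary rewards and assume a bound on the information ratio. We design a compression for adversarial losses and prove the required information inequalities.

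Section 3 formulates the problem, Section 4 gives the compression and the algorithm, and Section 5 states the regret bounds. Related work, limitations and the longer proofs are in the appendix.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. Logarithms are natural. For a symmetric bilinear form $\Gamma$, we abbreviate $\Gamma(v,v)$ to $\Gamma(v)$.

### 2.1 Information Theory

Entropy, mutual information and relative entropy are denoted by $\mathbb H$, $\mathbb I$ and $\mathrm{KL}$. The squared Hellinger distance is $\mathrm{Hel}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The chain rule and Pinsker's inequality give the following fact.

**Fact 1.** Let $Q,Q'$ be laws on $\{\perp\}\cup(\mathcal Z\times\{0,1\})$. Let $p(z)$ be the $Q$-probability that the first coordinate is $z$. Let $\alpha(z)$ and $\alpha'(z)$ be the conditional means of the bit under $Q$ and $Q'$. Then

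$$\mathrm{KL}(Q\|Q')\ge 2\sum_z p(z)\big(\alpha(z)-\alpha'(z)\big)^2.$$

## 3 Problem Formulation

The $S$ states are partitioned into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Let $\mathcal Z_h=\mathcal S_h\times[A]$ and $\mathcal Z=\bigcup_h\mathcal Z_h$. An *edge* is a pair $e=(z,s')\in\mathcal Z_h\times\mathcal S_{h+1}$. We view a transition kernel as the vector $P(e)=P(s'\mid z)$. For a Markov policy $\pi$, let $q_P^\pi(z)$ be the probability of visiting $z$.

The unknown kernel lies in a known linear space $\mathcal L$ of dimension at most $D$, where $D\ge1$. A linear mixture MDP has $P(s'\mid z)=\langle\phi(z,s'),\theta_h\rangle$ with $\theta_h\in\mathbb R^d$, so we may take $D=dH$. If the layers share one parameter, we may take $D=d$. No norm bounds on $\phi$ or $\theta_h$ are needed.

Before episode $k$, an adversary chooses $\ell_k\in[0,1]^{\mathcal Z}$, possibly depending on earlier trajectories. The restriction of $\ell_k$ to $\mathcal Z_h$ lies in a known linear space of dimension $m_h\ge1$. Unstructured losses have $m_h=|\mathcal Z_h|$. The agent runs a policy, visits $z_{k,1},\dots,z_{k,H}$, and observes the losses at these pairs only. Its regret is

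$$\operatorname{Regret}(K)=\max_{\pi^\star}\ \mathbb E\sum_{k=1}^K\Big(\sum_{h=1}^H\ell_k(z_{k,h})-\langle q_P^{\pi^\star},\ell_k\rangle\Big).$$

For a fixed loss sequence, this is the expected regret against the best policy in hindsight. Throughout,

$$M=\sum_hm_h\le SA,\qquad \bar D=\min\{D,SA\},\qquad \iota=\log(8SAHK),\qquad \gamma=\frac1{SAK}.$$

Our agent replaces each observed loss by a Bernoulli bit with that mean, so it has finitely many possible histories. An *environment* $\mathcal E$ consists of a kernel, a deterministic rule for choosing losses, and a comparator $\pi^\star$. We first let $\mathcal E$ have an arbitrary finitely supported prior and bound the *Bayesian regret*, meaning the expected regret against the comparator in $\mathcal E$. Minimax duality then removes the prior.

## 4 Learning Through Value-Equivalent Trajectories

### 4.1 Two Compressions of the Environment

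The first compression quantizes the model. Let $\mathcal N$ be a maximal $(HK)^{-2}$-separated set of kernels in $\mathcal L$ under the norm $\max_z\sum_{s'}|v(z,s')|$. All kernels lie in the unit ball, so comparing volumes gives

$$\log|\mathcal N|\le D\log(3H^2K^2)\le2D\iota .$$

We assume $P\in\mathcal N$ until Section 5.2. This compression is too expensive to be the main target: multiplying its rate by an information ratio of order $SA$ would give $\sqrt{DSAK}$.

The second compression is much cheaper. Given $\mathcal E$, draw one trajectory

$$\zeta=(\zeta_1,\dots,\zeta_H)\in\mathcal Z_1\times\dots\times\mathcal Z_H$$

by running $\pi^\star$ under $P$, independently of the agent's interaction. It can be viewed as a deterministic MDP with a single path. For every loss function $\ell$,

$$\mathbb E\Big[\sum_h\ell(\zeta_h)\,\Big|\,\mathcal E\Big]=\langle q_P^{\pi^\star},\ell\rangle,\qquad\text{while}\qquad \mathbb H(\zeta_h)\le\log(SA).$$

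Thus $\zeta$ is value equivalent in expectation, for one policy and all losses at once.

### 4.2 Trajectory Sampling

The agent first discards kernels that are clearly wrong. Enumerate the observed transitions as $e_t=(z_t,s'_t)$. Let $\widehat P_t$ be the average of the kernels $P'\in\mathcal N$, with weights proportional to $\prod_{i<t}P'(e_i)$. With $\beta=4D\iota$, define the nested sets

$$\mathcal C_k=\Big\{P'\in\mathcal N:\sum_{t\text{ before episode }k}\mathrm{Hel}^2\big(P'(\cdot\mid z_t),\widehat P_t(\cdot\mid z_t)\big)\le\beta\Big\}.$$

> **Algorithm 1: Value-Equivalent Trajectory Sampling**
>
> **Input:** a prior over environments. For $k\in[K]$:
>
> 1. Compute $x_k(z)=\mathbb P(z\in\zeta\mid\text{history},\,P\in\mathcal C_k)$ for every $z$.
> 2. Set $\pi_k(a\mid s)\propto x_k(s,a)$, choosing arbitrarily wherever this is undefined.
> 3. Run $\pi_k$ and record the trajectory and its bits.

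In words, at each state the agent samples a plausible target trajectory through that state and copies its action.

**Lemma 1.** With probability at least $1-1/(HK)$, $P\in\mathcal C_k$ for all $k$.

## 5 Regret Analysis

### 5.1 An Information-Theoretic Bayesian Regret Bound

We analyze an *assisted* interaction. If $P$ ever leaves $\mathcal C_k$, it is announced, and $\mathcal C_k$ is redefined as $\{P\}$ from then on. Let $\mathcal H_k$ be the history before episode $k$, including whether an announcement has occurred and its content. Write $\mathbb E_k$ for conditioning on it. The assisted agent uses $x_k(z)=\mathbb P(z\in\zeta\mid\mathcal H_k)$.

This agent agrees with Algorithm 1 until the announcement. By Lemma 1, their Bayesian regrets differ by at most $2$. In the assisted interaction, $x_k$ is a martingale, and the sets $\mathcal C_k$ are nested and always contain $P$.

Let $u_k(e)$ and $l_k(e)$ be the maximum and minimum of $P'(e)$ over $P'\in\mathcal C_k$. Define

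$$\rho_k(e)=1-\frac{l_k(e)}{u_k(e)},\qquad b_k(z)=\min\Big\{1,\sum_{s'}u_k(z,s')\rho_k(z,s')^2\Big\},$$

with $\rho_k(e)=0$ if $u_k(e)=0$, and $b_k=0$ on $\mathcal Z_H$. Both are nonincreasing in $k$. Let $\underline k$ be the largest power of two not exceeding $k$. Episodes with the same $\underline k$ form an *epoch*. We measure the remaining model uncertainty by

$$\xi_k=H^2\langle x_k,b_{\underline k}\rangle+1/K .$$

**Lemma 2.** For an absolute constant $c_0\ge1$, we have $\sum_k\mathbb E\,\xi_k\le\Xi:=c_0H^4(D+H)^2\iota^2$.

Set $\rho_0=1/(2\sqrt\Xi)$. At the start of each epoch, fix a reference kernel $R\in\mathcal C_{\underline k}$. Call an edge *settled* if $u_{\underline k}(e)>0$ and $\rho_{\underline k}(e)\le\rho_0$. With $\bar x_k=x_k+\gamma$, define bilinear forms on $\mathcal L$ by

$$\Gamma_z(v,v')=\sum_{s':(z,s')\text{ settled}}\frac{v(z,s')\,v'(z,s')}{R(z,s')},\qquad \Lambda_k=\sum_z\bar x_k(z)\Gamma_z .$$

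The *leverage* $\lambda_k(z)$ is the least $\lambda\ge0$ with $\Gamma_z\preceq\lambda\Lambda_k$. These objects are used only in the analysis.

Let $\mathbb I_k(X)$ be the mutual information between $X$ and $\mathcal H_{k+1}$, given the realized $\mathcal H_k$. We use two measures of progress:

$$I_{k,h}=\mathbb I_k(\zeta_h)+\frac1D\,\mathbb I_k\big((\zeta_h,P)\big),\qquad J_k=\sum_z\lambda_k(z)\nu_k(z),$$

where $\nu_k(z)=\mathbb E_k\big(\sqrt{\bar x_{k+1}(z)}-\sqrt{\bar x_k(z)}\big)^2$.

**Theorem 1.** The conditional regret $r_k=\mathbb E_k\langle q_P^{\pi_k}-q_P^{\pi^\star},\ell_k\rangle$ satisfies

$$r_k\lesssim\sum_h\sqrt{m_hI_{k,h}}+H\sqrt{J_k}+H\rho_0\sqrt{\bar D\xi_k}+\Big(HD+\frac1{H\rho_0}\Big)\xi_k .$$

The first term pays for the losses and the second for the dynamics. Information about the full model enters $I_{k,h}$ with weight $1/D$, which cancels its rate. This is why the two costs add instead of multiplying.

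**Lemma 3.** For every $h$, $\sum_k\mathbb E\,I_{k,h}\le4\iota$. Moreover, $\sum_k\mathbb E\,J_k\le6\bar D\iota^3$.

**Theorem 2.** For every finitely supported prior with $P\in\mathcal N$, the Bayesian regret of Algorithm 1 is at most an absolute constant times

$$B:=\sqrt{HMK\iota}+H\sqrt{\bar DK\iota^3}+H^5(D+H)^3\iota^3 .$$

*Proof.* Sum Theorem 1 over $k$, and apply Cauchy–Schwarz with Lemmas 2 and 3. Up to a constant, the result is

$$\sum_h\sqrt{m_hK\iota}+H\sqrt{\bar DK\iota^3}+H\rho_0\sqrt{\bar DK\Xi}+\big(HD+2\sqrt\Xi/H\big)\Xi .$$

Now use $\sum_h\sqrt{m_h}\le\sqrt{HM}$, $\rho_0\sqrt\Xi=1/2$ and $HD\le\sqrt\Xi/H$. Removing the assistance costs at most $2$. ∎

### 5.2 Specializing to Linear Mixture MDPs

Because Theorem 2 is uniform over priors, it yields a worst-case guarantee.

**Theorem 3.** There is a learner with $\operatorname{Regret}(K)\lesssim B$ for every kernel in $\mathcal L$ and every adversary.

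**Corollary 1.** For linear mixture MDPs with $d$ transition features and at most $m$ loss features per layer, there is a learner with

$$\operatorname{Regret}(K)\lesssim\sqrt{H\min\{mH,SA\}K\iota}+H\sqrt{\min\{dH,SA\}K\iota^3}+d^3H^8\iota^3 .$$

For unstructured losses, the first term is $\sqrt{HSAK\iota}$.

For unstructured losses, unknown dynamics therefore leave the leading rate unchanged whenever $dH^2\le SA$. If the losses also have $d$ features, the leading rate is $\widetilde O(\sqrt{dH^3K})$, and $S$ and $A$ appear only in logarithms.

### 5.3 A Matching Lower Bound

**Theorem 4.** Let $H\ge8$, $S\ge6H$, $A,d,m\ge2$ and $K\ge SA$. There is a problem with at most $S$ states, and at most $d$ transition features and $m$ loss features per layer, on which every learner has worst-case regret

$$\gtrsim\sqrt{H\min\{mH,SA\}K}+H\sqrt{\min\{dH,SA\}K}.$$

An oblivious adversary suffices.

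Under these conditions, Corollary 1 and Theorem 4 agree within a factor $O(\iota^3)$ once also $K\ge d^6H^{13}$.

## 6 Conclusion

We determined the minimax regret of adversarial linear mixture MDPs with bandit feedback, up to logarithms and an additive term. The costs of unknown losses and unknown dynamics add, and each scales with the square root of its own dimension. The target that reveals this is one trajectory of the comparator, while the information in the full model affects only the additive term. Attaining the same rate in polynomial time remains open.

## References

1. D. Arumugam and B. Van Roy. Deciding what to model: Value-equivalent sampling for reinforcement learning. NeurIPS, 2022.
2. A. Ayoub, Z. Jia, C. Szepesvári, M. Wang and L. Yang. Model-based reinforcement learning with value-targeted regression. ICML, 2020.
3. M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
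4. S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
5. S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. ALT, 2020.
6. O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
7. S. Dong and B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. NeurIPS, 2018.
8. D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
9. C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
10. J. He, D. Zhou and Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. AISTATS, 2022.
11. A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
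12. T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
13. L.-F. Li, P. Zhao and Z.-H. Zhou. Improved algorithm for adversarial linear mixture MDPs with bandit feedback and unknown transition. AISTATS, 2024.
14. M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
15. H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025.
16. C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial MDPs with bandit feedback and unknown transition. ICML, 2020.
17. Y. T. Lee and A. Sidford. Path finding methods for linear programming. FOCS, 2014.
18. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
19. D. Russo and B. Van Roy. Satisficing in time-sensitive bandit learning. Mathematics of Operations Research, 2022.
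20. J. Tarbouriech, T. Lattimore and B. O'Donoghue. Probabilistic inference in reinforcement learning done right. NeurIPS, 2023.
21. D. Tiapkin, E. Chzhen and G. Stoltz. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025.
22. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 1996.
23. M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
24. C. Zhao, R. Yang, B. Wang and S. Li. Learning adversarial linear mixture Markov decision processes with bandit feedback and unknown transition. ICLR, 2023.
25. D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
26. A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

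## A Related Work

For tabular adversarial MDPs with unknown transitions and bandit feedback, Jin et al. [16] proved $\widetilde O(HS\sqrt{AK})$. The extra $\sqrt S$ was removed under full information by Tiapkin et al. [21], and under bandit feedback by Kulkarni et al. [11]. The optimal leading term followed in [14, 23]. Our leading term is never worse than theirs, up to logarithms, and it is smaller by $\sqrt H$ when $dH^2\le SA$. Our additive term has no polynomial dependence on $S$ or $A$.

For linear mixtures, He et al. [10] obtain $\widetilde O(dH^{3/2}\sqrt K)$ under full information. Under bandit feedback, Zhao et al. [24] give the lower bound $\Omega(dH\sqrt K+\sqrt{HSAK})$. Corollary 1 shows that a term linear in $d$ cannot govern the leading rate unless $\log(SA)$ grows with $d$. It does so in the hypercube instances of [25], which have $2^{d-1}$ actions. Liu, Wei and Zimmert [15] give a general framework for fixed dynamics with adversarial rewards, in which the bounds multiply a decision coefficient by an estimation complexity.

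Our argument borrows several tools.

- Value equivalence is due to Grimm et al. [9], and its combination with lossy compression to [1]. Randomized targets for bandits appear in [7, 19].
- The information ratio is from [18], and its use with minimax duality from [4, 12]. Summing coordinate-wise entropies is related to [5].
- Acting according to posterior state-action optimality was proposed by Tarbouriech et al. [20] for stationary MDPs.
- Lemma 1 is a standard online density-estimation argument [8]. We use total variance as in [3].
- The potential behind Lemma 3 is inspired by volumetric barriers [17, 22].
- The waiting construction in Theorem 4 follows [6].

The contributions here are the trajectory compression for adversarial losses, the additive inequality of Theorem 1, and the leverage-weighted information budget of Lemma 3.

## B Discussion

Algorithm 1 is explicit given a prior, but it requires exact posterior inference. The learner in Theorem 3 is a minimax strategy of a very large game. By contrast, [13] gives an optimization-based algorithm with a high-probability guarantee. Our guarantee is in expectation. Against an adaptive adversary, its comparator is fixed before the interaction.

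The factor $\log(SA)$ restricts the results to finite state and action spaces. We have not optimized the additive term, and we do not claim tightness when it dominates.

## C Proof of Lemma 1

Let $d_t=\mathrm{Hel}^2(P(\cdot\mid z_t),\widehat P_t(\cdot\mid z_t))$. Given $\mathcal E$, the past and $z_t$, the mean of $\sqrt{\widehat P_t(e_t)/P(e_t)}$ is $1-d_t/2$. Hence

$$\prod_{t\le n}e^{d_t/2}\sqrt{\widehat P_t(e_t)/P(e_t)}$$

is a nonnegative supermartingale. By Ville's inequality, it never exceeds $HK$, except with probability $1/(HK)$. The mixture weights telescope, so $\prod_{t\le n}\widehat P_t(e_t)\ge|\mathcal N|^{-1}\prod_{t\le n}P(e_t)$. Therefore

$$\sum_{t\le n}d_t\le\log|\mathcal N|+2\log(HK)\le\beta\qquad\text{for all }n.\qquad∎$$

## D Proof of Lemma 2

Let $\mathcal B_j$ be the set of all kernels $P'$ with $l_j\le P'\le u_j$, whether or not they lie in $\mathcal L$. For $x_k(z)>0$, write $\mathbb E_k^z=\mathbb E_k[\,\cdot\mid z\in\zeta]$ and set

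$$\widetilde P_k(\cdot\mid z)=\mathbb E_k^z\,P(\cdot\mid z).$$

Fill the remaining rows from any member of $\mathcal C_k$. Then $\widetilde P_k\in\mathcal B_k\subseteq\mathcal B_{\underline k}$. The definition of $\zeta$ gives $\sum_ax_k(s',a)=\sum_zx_k(z)\widetilde P_k(s'\mid z)$. Induction over layers yields

$$x_k=q^{\pi_k}_{\widetilde P_k}.\tag{1}$$

We next compare kernels within one set $\mathcal B_j$. Fix $j$ and a policy, and drop both from the notation. For a trajectory prefix $y$, let $\Delta(y)$ be the sum of $\rho(e)$ over its edges. Call $y$ *calm* if $\Delta(y)\le1/2$. Let $\check q_{P'}(z)$ be the probability under $P'$ of reaching $z$ by a calm prefix.

**Lemma 4.** Fix $P''\in\mathcal B$ and let $\epsilon=\langle q_{P''},b\rangle$. For all $P'\in\mathcal B$:

1. $\check q_{P'}\le2\check q_{P''}$;
2. $\sum_z(q_{P'}-\check q_{P'})(z)\le8H^2\epsilon$;
3. $\langle q_{P'},b\rangle\le10H^2\epsilon$.

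Moreover, with $0/0=0$,

$$\sum_z\sup_{P'\in\mathcal B}\frac{(\check q_{P'}(z)-\check q_{P''}(z))^2}{q_{P''}(z)}\le8H^2\epsilon .$$

*Proof.* On each edge, $P'(e)\ge(1-\rho(e))P''(e)$. Prefix probabilities therefore satisfy $P'[y]\ge(1-\Delta(y))P''[y]$, and the same holds with the kernels exchanged. For calm $y$, this gives

$$P'[y]\le2P''[y],\qquad|P'[y]-P''[y]|\le2\Delta(y)P''[y].\tag{2}$$

The first inequality proves claim 1.

Let $U=\sum_{h<H}\mathbf 1\{\text{the prefix ending at }z_h\text{ is calm}\}\,\rho(z_h,s_{h+1})$. Since $\sum_{s'}P'(z,s')\rho(z,s')^2\le b(z)$, Cauchy–Schwarz gives

$$\mathbb E_{P'}U^2\le H\langle\check q_{P'},b\rangle\le2H\epsilon .$$

A trajectory that is not calm has $U>1/2$, which happens with probability at most $8H\epsilon$. Summing over layers proves claim 2. Claim 3 follows from claims 1 and 2 and $b\le1$.

Finally, every calm prefix has $\Delta(y)\le U$. By (2),

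$$|\check q_{P'}(z)-\check q_{P''}(z)|\le2\,\mathbb E_{P''}\big[U\mathbf 1\{z\text{ visited}\}\big]\le2\sqrt{q_{P''}(z)\,\mathbb E_{P''}\big[U^2\mathbf 1\{z\text{ visited}\}\big]} .$$

Square, divide by $q_{P''}(z)$, and sum over $z$. The result is at most $4H\,\mathbb E_{P''}U^2\le8H^2\epsilon$. ∎

*Proof of Lemma 2.* We first bound the widths along the agent's own trajectories. They vanish after an announcement, so we consider only earlier episodes. Give $\mathcal L$ its Euclidean structure and define quadratic forms

$$G_k(v)=\sum_{h<H}\sum_{s'}\frac{v(z_{k,h},s')^2}{u_k(z_{k,h},s')+\gamma},\qquad\Sigma_k=\gamma I+\sum_{j<k}G_j .$$

Take $P',P''\in\mathcal C_k$. Their squared Hellinger distances at past pairs sum to at most $4\beta$. For $j<k$, we have $(P'-P'')^2\le4u_j(\sqrt{P'}-\sqrt{P''})^2$ on every edge. Also $\gamma\|P'-P''\|_2^2\le2$. Hence $\Sigma_k(P'-P'')\le17\beta$.

Let $\varphi_e\in\mathcal L$ represent the functional $v\mapsto v(e)$. Then $(u_k-l_k)(e)^2\le17\beta\,\varphi_e^\top\Sigma_k^{-1}\varphi_e$. Considering the cases $u\ge\gamma$ and $u<\gamma$ shows that $u\rho^2\le2(u-l)^2/(u+\gamma)+\gamma$. With $t_k=\operatorname{tr}(\Sigma_k^{-1}G_k)$, we obtain

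$$\sum_hb_k(z_{k,h})\le\min\{H,\,34\beta t_k+S\gamma\}\le(H+34\beta)\min\{1,t_k\}+1/K .$$

Now $\min\{1,t_k\}\le2\log(\det\Sigma_{k+1}/\det\Sigma_k)$ and $G_k\preceq\gamma^{-1}I$. Therefore $\sum_k\min\{1,t_k\}\le2D\log(1+K\gamma^{-2})\le6D\iota$, and

$$\sum_k\mathbb E\langle q_P^{\pi_k},b_k\rangle\lesssim(D+H)^2\iota^2 .$$

We now transfer this bound to the target. Let $w_j=\mathbb E\sum_hb_j(\zeta_h)$. This sequence is nonincreasing, and $\mathbb E\langle x_k,b_j\rangle=w_j$ whenever $j\le k$. By (1) and claim 3 of Lemma 4, $w_k\le10H^2\,\mathbb E\langle q_P^{\pi_k},b_k\rangle$. Since $\underline k\ge\lceil k/2\rceil$,

$$\sum_k\mathbb E\,\xi_k=1+H^2\sum_kw_{\underline k}\le1+2H^2\sum_kw_k\lesssim H^4(D+H)^2\iota^2.\qquad∎$$

## E Proof of Theorem 1

Condition on $\mathcal H_k$ and drop the index $k$. The widths $\rho$ and $b$, the set $\mathcal B$, and calmness all refer to time $\underline k$. All occupancies refer to $\pi_k$. We repeatedly use that, given $\mathcal E$, the episode is independent of $\zeta$.

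### E.1 The agent tracks the target

Define

$$\eta(z)=\sup_{P'\in\mathcal B}\frac{|\check q_{P'}(z)-\bar x(z)|}{\bar x(z)},\qquad\mathcal G=\Big\{z:\eta(z)\le\frac1{2\sqrt D}\Big\}.$$

Apply Lemma 4 with $P''=\widetilde P$, using (1). For every $P'\in\mathcal B$,

$$\check q_{P'}\le2x,\qquad\sum_z(q_{P'}-\check q_{P'})(z)\le8\xi .\tag{3}$$

Also $\sum_z(\bar x-\check q_{\widetilde P})^2/\bar x\le\sum_z(\bar x-\check q_{\widetilde P})\le8H^2\langle x,b\rangle+1/K$. Combining this with the last part of Lemma 4, and then applying Markov's inequality, gives

$$\sum_z\bar x(z)\eta(z)^2\le32\xi,\qquad\sum_{z\notin\mathcal G}\bar x(z)\le128D\xi .\tag{4}$$

For $z\in\mathcal G$ and $P'\in\mathcal B$,

$$\bar x(z)/2\le\check q_{P'}(z)\le2x(z).\tag{5}$$

Let $\mu(z)=\mathbb E^z\ell(z)$, with $\mu(z)=0$ when $x(z)=0$. By value equivalence, the comparator's expected loss is $\langle x,\mu\rangle$. Thus

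$$r=\underbrace{\mathbb E\langle q_P,\ell-\mu\rangle}_{r^{\rm loss}}+\underbrace{\mathbb E\langle q_P-x,\mu\rangle}_{r^{\rm dyn}} .$$

### E.2 The loss term

Let $\mathcal G_h=\mathcal G\cap\mathcal Z_h$. By (3) and (4),

$$r^{\rm loss}\le\sum_hr_h+O(D\xi),\qquad r_h:=\sum_{z\in\mathcal G_h}\mathbb E\big[\check q_P(z)(\ell(z)-\mu(z))\big].$$

Fix $h$ and write $\|v\|^2=\sum_{y\in\mathcal G_h}\bar x(y)v(y)^2$. Let $O$ be the pair and the bit observed in layer $h$ if the prefix is calm, and $\perp$ otherwise. For $y\in\mathcal G_h$, define

$$\bar\ell(y)=\mathbb E\,\ell(y),\qquad\hat\ell(y)=\frac{\mathbb E[\check q_P(y)\ell(y)]}{\mathbb E\,\check q_P(y)} .$$

So $\hat\ell(y)$ is the mean of the bit given that $O$ reports $y$. For $z\in\mathcal G_h$, define $\bar\ell^z$ and $\hat\ell^z$ in the same way under $\mathbb E^z$.

The two means differ only because losses may be correlated with the kernel. Put $\ell_P=\mathbb E[\ell\mid P]$. Then

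$$|\hat\ell(y)-\bar\ell(y)|=\frac{\big|\mathbb E[(\check q_P(y)-\bar x(y))(\ell_P(y)-\bar\ell(y))]\big|}{\mathbb E\,\check q_P(y)}\le\sqrt{\operatorname{Var}(\ell_P(y))/D}.$$

Such correlation is informative. By Fact 1 and (5),

$$\mathbb I(P;O)\ge\mathbb E\|\ell_P-\hat\ell\|^2\ge\sum_{y\in\mathcal G_h}\bar x(y)\operatorname{Var}(\ell_P(y)).$$

The same argument applies under $\mathbb E^z$. Hence

$$\|\hat\ell-\bar\ell\|^2\le\frac{\mathbb I(P;O)}D,\qquad\|\hat\ell^z-\bar\ell^z\|^2\le\frac{\mathbb I(P;O\mid\zeta_h=z)}D .$$

Fact 1 and (5) also give $\|\hat\ell^z-\hat\ell\|^2\le\mathrm{KL}\big(\operatorname{law}(O\mid\zeta_h=z)\,\|\,\operatorname{law}(O)\big)$. Combine these three bounds by the triangle inequality and average over $z$. Since $O$ is a function of $\mathcal H_{k+1}$,

$$\sum_{z\in\mathcal G_h}x(z)\|\bar\ell-\bar\ell^z\|^2\le3\Big(\mathbb I(\zeta_h;O)+\frac{\mathbb I(P;O)+\mathbb I(P;O\mid\zeta_h)}D\Big)\le6I_h .$$

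Take a basis of the loss space restricted to $\mathcal G_h$ that is orthonormal for $\|\cdot\|$. Let $\kappa(z)$ be the sum of the squares of its elements at $z$. Then $\sum_z\bar x(z)\kappa(z)\le m_h$, and $v(z)^2\le\kappa(z)\|v\|^2$ for every $v$ in that space. This applies to $v=\bar\ell-\bar\ell^z$. By (5) and Cauchy–Schwarz,

$$\begin{aligned}r_h&=\sum_{z\in\mathcal G_h}\mathbb E[\check q_P(z)]\,\big(\hat\ell(z)-\bar\ell^z(z)\big)\\&\le2\|\hat\ell-\bar\ell\|+2\sum_{z\in\mathcal G_h}x(z)\sqrt{\kappa(z)}\,\|\bar\ell-\bar\ell^z\|\ \lesssim\ \sqrt{m_hI_h}.\end{aligned}$$

Therefore

$$r^{\rm loss}\lesssim\sum_h\sqrt{m_hI_h}+D\xi .\tag{6}$$

### E.3 The dynamics term

**Linearization.** Let $V$ be the value function of $\pi_k$ with kernel $R$ and loss $\mu$. It takes values in $[0,H]$ and is determined by the history. Define

$$g(z,s')=V(s')-\sum_{s''}R(z,s'')V(s''),\qquad\sigma^2(z)=\sum_{s'}R(z,s')g(z,s')^2,$$

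and $f_{P'}(z)=\sum_{s'}(P'-R)(z,s')g(z,s')$. Both $\sigma$ and $f_{P'}$ vanish on $\mathcal Z_H$. Telescoping the Bellman equation gives $\langle q_{P'},\mu\rangle=V(s_1)+\langle q_{P'},f_{P'}\rangle$. Apply this to $P$ and $\widetilde P$ to get

$$r^{\rm dyn}=\sum_z\Big(\mathbb E[q_P(z)f_P(z)]-x(z)\mathbb E^zf_P(z)\Big).$$

On every edge, $|P-R|\le\rho\,(P+R)$. Hence $|f_P|\le\min\{H,2H\sqrt b\}$. By (3), (4) and $\langle\bar x,b\rangle\le\xi$,

$$\sum_z|q_P-x|\,|f_P|\le8H\xi+H/K+2H\sum_z\bar x\,\eta\sqrt b\lesssim H\xi .$$

Define the linear functional $a_z(v)=\sum_{s':(z,s')\text{ settled}}v(z,s')g(z,s')$. An unsettled edge has either $P=R=0$ or $\rho>\rho_0$. Therefore $|f_P(z)-a_z(P-R)|\le2Hb(z)/\rho_0$. Removing the pairs outside $\mathcal G$ by (4), we conclude that

$$r^{\rm dyn}\le\sum_{z\in\mathcal G}x(z)\,(\mathbb E-\mathbb E^z)\,a_z(P-R)+O\Big(HD\xi+\frac\xi{H\rho_0}\Big).\tag{7}$$

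**An observable statistic.** By Cauchy–Schwarz, $a_z(v)^2\le\sigma^2(z)\Gamma_z(v)\le\sigma^2(z)\lambda(z)\Lambda(v)$ on $\mathcal L$. So there is $v_z\in\mathcal L$ with

$$a_z=\Lambda(v_z,\cdot),\qquad\Lambda(v_z)\le\sigma^2(z)\lambda(z).$$

Let $\psi_z(e)=v_z(e)/R(e)$ on settled edges, and $\psi_z(e)=0$ elsewhere. From the agent's trajectory, form

$$T_z=\sum_{h<H}\mathbf 1\{\text{the prefix ending at }z_h\text{ is calm}\}\Big(\psi_z(z_h,s_{h+1})-\sum_{s'}R(z_h,s')\psi_z(z_h,s')\Big).$$

Given $\mathcal E$ and a calm prefix, the $h$th summand has mean $\Gamma_{z_h}(P-R,v_z)$. On settled edges, $P\le2R$ and $|P-R|\le2\rho_0R$. Hence $\Gamma_y(P-R)\le4\rho_0^2$ for every $y$. Since $P-R\in\mathcal L$, (4) gives

$$\big|\mathbb E[T_z\mid\mathcal E]-a_z(P-R)\big|=\Big|\sum_y(\check q_P-\bar x)(y)\,\Gamma_y(P-R,v_z)\Big|\le2\rho_0\sqrt{32\,\xi\,\Lambda(v_z)} .\tag{8}$$

Still conditioning on $\mathcal E$, split $T_z$ into a martingale and the sum of its conditional means. The martingale has second moment at most $2\sum_y\check q_P(y)\Gamma_y(v_z)\le4\Lambda(v_z)$. The other part has second moment at most $4H\rho_0^2\sum_y\check q_P(y)\Gamma_y(v_z)\le2\Lambda(v_z)$, because $4H\rho_0^2\le1$. Thus

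$$\mathbb E[T_z^2\mid\mathcal E]\le12\Lambda(v_z).\tag{9}$$

**Change of measure.** Fix $z\in\mathcal G$ and write $x'=x_{k+1}(z)$ and $x=x_k(z)$. By Bayes' rule, $\mathbb E^zY=\mathbb E[Yx'/x]$ for every function $Y$ of $\mathcal H_{k+1}$. Factor $x'/x-1$ as a difference of squares. Cauchy–Schwarz and (9) give

$$|(\mathbb E-\mathbb E^z)T_z|^2\le\frac{\mathbb E(\sqrt{x'}-\sqrt x)^2}{x}\cdot2\big(\mathbb ET_z^2+\mathbb E^zT_z^2\big)\le48\Lambda(v_z)\,\frac{\mathbb E(\sqrt{x'}-\sqrt x)^2}x .$$

By (5), $\gamma\le3x$, so $\sqrt{x'+\gamma}+\sqrt{x+\gamma}\le4(\sqrt{x'}+\sqrt x)$. It follows that $\mathbb E(\sqrt{x'}-\sqrt x)^2\le16\nu(z)$. Together with (8),

$$x(z)\,\big|(\mathbb E-\mathbb E^z)a_z(P-R)\big|\lesssim\sqrt{x(z)\sigma^2(z)}\Big(\sqrt{\lambda(z)\nu(z)}+\rho_0\sqrt{\xi\,x(z)\lambda(z)}\Big).\tag{10}$$

**Summation.** Under $R$ and $\pi_k$, the total loss $\sum_h\mu(z_h)$ lies in $[0,H]$. The variables $g(z_h,s_{h+1})$ are among its orthogonal martingale increments. Hence $\langle q_R,\sigma^2\rangle\le H^2$, and (5) gives $\sum_{z\in\mathcal G}x(z)\sigma^2(z)\le2H^2$.

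On the quotient of $\mathcal L$ by the common null space of the forms $\Gamma_z$,

$$\lambda(z)\le\min\big\{\operatorname{tr}(\Lambda^{-1}\Gamma_z),\ 1/\bar x(z)\big\}.\tag{11}$$

So $\sum_zx(z)\lambda(z)\le\bar D$. Sum (10) by Cauchy–Schwarz and substitute into (7):

$$r^{\rm dyn}\lesssim H\sqrt J+H\rho_0\sqrt{\bar D\xi}+HD\xi+\frac\xi{H\rho_0}.$$

Adding (6) proves the theorem. ∎

## F Proof of Lemma 3

By the chain rule, $\sum_k\mathbb E\,\mathbb I_k(X)\le\mathbb H(X)$. Hence $\sum_k\mathbb E\,I_{k,h}\le\iota+(\iota+2D\iota)/D\le4\iota$.

The second claim is harder, because the leverages change as the agent learns. The following lemma handles this.

**Lemma 5.** Let $(G_z)_{z\in\mathcal Z}$ be positive semidefinite $n\times n$ matrices determined by $\mathcal H_j$, with invertible sum. Put $L_k=\sum_z\bar x_k(z)G_z$. Then

$$\mathbb E_j\sum_{k=j}^K\sum_z\operatorname{tr}(L_k^{-1}G_z)\,\nu_k(z)\le e\,n\,\iota^2 .$$

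*Proof.* Let $\alpha=1/\iota\le1/2$ and define

$$W_k=\sum_z\bar x_k(z)^{1-\alpha}G_z,\qquad F_k=\log\det W_k .$$

Since $\gamma\le\bar x_k\le2$, all values of $F_k$ lie in one interval of length at most $n\log(2/\gamma)\le n\iota$.

For $Y\ge0$, weighted AM–GM gives $Y^{1-\alpha}\le2\alpha\sqrt Y+(1-2\alpha)Y$. If $\mathbb EY=1$, this implies $1-\mathbb EY^{1-\alpha}\ge\alpha\,\mathbb E(\sqrt Y-1)^2$. Apply it to $Y=\bar x_{k+1}(z)/\bar x_k(z)$. By concavity of $\log\det$,

$$\begin{aligned}F_k-\mathbb E_kF_{k+1}&\ge\sum_z\operatorname{tr}(W_k^{-1}G_z)\big(\bar x_k(z)^{1-\alpha}-\mathbb E_k\bar x_{k+1}(z)^{1-\alpha}\big)\\&\ge\alpha\sum_z\operatorname{tr}(W_k^{-1}G_z)\,\bar x_k(z)^{-\alpha}\,\nu_k(z).\end{aligned}$$

Now $W_k\preceq\gamma^{-\alpha}L_k$, $\bar x_k(z)^{-\alpha}\ge2^{-\alpha}$ and $(\gamma/2)^\alpha\ge1/e$. The last expression is therefore at least $(\alpha/e)\sum_z\operatorname{tr}(L_k^{-1}G_z)\nu_k(z)$. Summing over $k$ completes the proof. ∎

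Within an epoch, the forms $\Gamma_z$ are fixed. If they all vanish, then $J_k=0$. Otherwise, apply Lemma 5 to them on the quotient space in (11), where $n\le D$. Apply it also to the coordinate projections of $\mathbb R^{\mathcal Z}$, where $n=SA$ and the trace equals $1/\bar x_k(z)$. By (11), each epoch contributes at most $e\bar D\iota^2$ to $\sum_k\mathbb E\,J_k$. There are at most $2\iota$ epochs. ∎

## G Proof of Theorem 3

A pure strategy maps each history of trajectories and bits to a deterministic Markov policy. There are finitely many pure strategies. Algorithm 1 is a mixture of them, since all its actions can be sampled in advance.

Each environment with $P\in\mathcal N$ defines a bounded vector of expected regrets, indexed by pure strategies. Let $\mathcal K$ be the closed convex hull of these vectors. By Theorem 2 and continuity, every vector in $\mathcal K$ has a coordinate at most $CB$, for an absolute constant $C$. The minimax theorem, applied to the simplex and the compact convex set $\mathcal K$, gives one mixed strategy with regret at most $CB$ in every such environment. Randomized adversaries are mixtures of deterministic ones.

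Now let $P$ be any kernel in $\mathcal L$, and choose $P'\in\mathcal N$ within distance $(HK)^{-2}$. Under the same strategy and loss rule, the two interactions can be coupled to agree except with probability $1/(HK)$. The realized regret lies in $[-HK,HK]$. Also, $\|q_P^{\pi^\star}-q_{P'}^{\pi^\star}\|_1\le H^2(HK)^{-2}$. The expected regrets therefore differ by at most $3$. ∎

## H Proof of Theorem 4

Both constructions reduce to a standard bandit bound, which we prove for completeness.

**Lemma 6.** Consider $n$ equally likely contexts, $N\ge2$ Bernoulli arms and $K\ge nN$ rounds. In each context, an independent uniformly chosen arm has mean $1/2+\varepsilon$, where $\varepsilon=\frac18\sqrt{nN/K}$. All other arms have mean $1/2$. Then every learner has Bayesian regret at least $\sqrt{nNK}/32$.

*Proof.* Fix a context $i$ and the best arms of the other contexts. Let $\mathbb P_0$ be the law in which all arms of context $i$ have mean $1/2$. Let $\mathbb P_a$ be the law in which arm $a$ is best, and let $N_a$ count the pulls of $a$ in context $i$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2\mathbb E_0N_a$ and $\sum_a\mathbb E_0N_a=K/n$. By the inequalities of Pinsker and Jensen, the probability of pulling the best arm in a round with context $i$ is at most

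$$\frac1N+\sqrt{\frac{2\varepsilon^2K}{nN}}\le\frac34 .$$

The regret is therefore at least $K\varepsilon/4$. ∎

Let $n_0=\lfloor S/H\rfloor-2\ge S/(2H)$.

**Unknown losses.** Set $A'=\min\{A,m\}$ and $n=\min\{n_0,\lfloor m/A'\rfloor\}$. Each layer after the first has $n$ states, entered uniformly whatever the action. Actions beyond $A'$ duplicate the first action, so each layer's loss space has dimension at most $nA'\le m$.

Place an independent copy of the problem in Lemma 6 in each of these layers, with loss equal to one minus reward. Observations from other layers are independent of that copy's best arms and can be simulated by the learner. So each layer contributes at least $\sqrt{nA'K}/32$. Since $HnA'\ge\min\{mH,SA\}/4$, the total is $\gtrsim\sqrt{H\min\{mH,SA\}K}$.

**Unknown dynamics.** Set $A'=\min\{A-1,d-1\}$, $n=\min\{n_0,\lfloor(d-1)/A'\rfloor\}$ and $H'=\lfloor H/2\rfloor$. Layers $2,\dots,H'$ contain waiting states $(h,i)$ for $i\in[n]$. Layers $3,\dots,H$ also contain a good and a bad state, each leading to its copy in the next layer. The initial state leads to $(2,i)$ with $i$ uniform.

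At $(h,i)$, an action $a\le A'$ leads to the good state with probability $1/2+\theta_{h,i,a}$, and otherwise to the bad state. Every other action leads to $(h+1,i)$, or to the bad state if $h=H'$. Each layer's kernel is a combination of at most $1+nA'\le d$ known features. The loss is $1$ at bad states after layer $H'$, and $0$ elsewhere.

An episode thus reveals a context $i$ and pulls one of $N=(H'-1)A'\ge2$ arms $(h,a)$. The stake is $H-H'\ge H/2$. Never exiting is worse than pulling any arm and reveals nothing. We have $\min\{dH,SA\}/32\le nN\le K$. Lemma 6 gives regret $\gtrsim H\sqrt{\min\{dH,SA\}K}$.

Choosing the construction with the larger bound proves the theorem, since the maximum of two terms is at least half their sum. ∎
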